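# Representation Limits of Scalar Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each positive integer $k$, this note exhibits a function on $[0,1]$, computed by a ReLU network with 4 nodes in each of $4k+30$ layers, which no recurrent network with a scalar state approximates uniformly to within $2^{-k-8}$ unless the iterated block has exponentially (in $k$) many monotone pieces. The weights and the number of iterations are unrestricted. In particular, scalar recurrent networks of bounded size are not universal approximators. The obstruction vanishes with a two-dimensional state. It also vanishes on finite sets, where three nodes iterated $O(n\log n+\log(1/\delta))$ times realize every labeling of any $n$ points that are $\delta$ apart.

## 1 Overview

Following Telgarsky (2015), let $\mathfrak N(\sigma;m,l)$ denote the functions computed by networks with $l$ layers of at most $m$ nodes, where a node applies $\sigma$ to an affine function of its inputs. The main example is the ReLU $\sigma_{\mathrm R}(z)=\max\{0,z\}$. The *recurrent networks* $\mathfrak R(\sigma;m,l;r)$ are the $r$-fold compositions $g^r$ of a single block $g:\mathbb R\to\mathbb R$ in $\mathfrak N(\sigma;m,l)$.

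Telgarsky showed that certain functions are easy for deep networks and exponentially hard for shallow ones. His deep network is one shallow block, iterated. This raises the question of whether iteration can always stand in for depth, if there is no limit on the number of iterations. Counting arguments cannot decide the matter, since the VC dimension is infinite once $r$ is free. In the uniform norm $\|f\|_\infty:=\sup_{x\in[0,1]}|f(x)|$, the answer is no.

**Theorem 1.1.** *There is a universal constant $c$ with the following property. For every positive integer $k$, some $f\in\mathfrak N(\sigma_{\mathrm R};4,4k+30)$ maps $[0,1]$ into itself and satisfies*
$$\inf_{r\ge1}\ \inf_{g\in\mathfrak R(\sigma_{\mathrm R};m,l;r)}\ \inf_{\phi,\psi\text{ affine}}\ \|f-\phi\circ g\circ\psi\|_\infty\ \ge\ 2^{-k-8}$$
*whenever $m\le 2^{(k-c)/l-1}$.*

For instance, a two-layer block needs $\Omega(2^{k/2})$ nodes to match this network of $O(k)$ nodes, however long it runs. Up to the value of $c$, the condition on $m$ is the one Telgarsky obtained for a block applied once.

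Section 2 proves Theorem 1.1 together with the refinements below. Section 3 compares them with earlier work, in which recurrent networks of fixed size are universal because they carry a larger state.

### 1.1 Refined bounds

The hard function is built from Telgarsky's *mirror map* $f_{\mathrm m}\in\mathfrak N(\sigma_{\mathrm R};2,2)$, which equals $\min\{2x,2-2x\}$ on $[0,1]$. For $a\in[1,2]$ and $b\in[3,4]$, define the *zigzag*
$$N_{a,b}(w):=w-2\sigma_{\mathrm R}(w-b)+2\sigma_{\mathrm R}(w-2b+a),\qquad w\in[0,11].$$
It rises from $0$ to $b$, falls to $a$, and rises again to a value in $[5,9]$. With $\kappa:=k+7$, set
$$f_k(x):=N_{\,1+x,\ 3+f_{\mathrm m}^{\kappa}(x)}\big(11f_{\mathrm m}^{2\kappa}(x)\big).$$
The three arguments move at very different speeds, so the graph of $f_k$ contains a near copy of every zigzag.

The lower bound needs little from the block. Call a function $\mathbb R\to\mathbb R$ *$t$-monotone* if it is continuous and at most $t-1$ *breakpoints* cut $\mathbb R$ into intervals on which it is weakly monotone.

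**Theorem 1.2.** *There is a universal constant $c$ with the following property. If $g$ and $\psi$ are $t$-monotone, $\phi$ is $s$-monotone, and $st\le2^{k-c}$, then every $r\ge1$ satisfies*
$$\|f_k-\phi\circ g^r\circ\psi\|_\infty>2^{-k-4}.$$

Thus the loop may be preceded and followed by further networks, and any continuous piecewise polynomial nonlinearity may be used. Placing shrunken copies of $f_1,f_2,\ldots$ side by side gives one continuous function that is not a uniform limit of such networks of any bounded size. Moreover, $f_k$ is $O(4^k)$-Lipschitz. Rescaling it shows that, with affine $\phi$ and $\psi$, approximating all 1-Lipschitz functions to accuracy $\epsilon$ requires blocks with $\Omega(\epsilon^{-1/3})$ pieces.

Two upper bounds mark the limits of this phenomenon. The first shows that the least state dimension for uniform universality on an interval is exactly two.

**Theorem 1.3.** *There is a single ReLU network $G:\mathbb R^2\to\mathbb R^2$ such that the functions $\phi\circ G^r\circ\psi$, with $r\ge1$ and affine $\psi:\mathbb R\to\mathbb R^2$ and $\phi:\mathbb R^2\to\mathbb R$, are dense in $C([0,1])$.*

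The second shows that classification error on finite sets, the measure used by Telgarsky, cannot detect the obstruction. His three nodes fit all data.

**Theorem 1.4.** *Let $x_1,\ldots,x_n\in[0,1]$ be pairwise at distance at least $\delta\in(0,1]$, let $y_1,\ldots,y_n\in[0,1]$, and let $0<\epsilon<1/2$. For every integer*
$$r\ge\log_2(1/\delta)+20n\log_2(200n/\epsilon),$$
*some $f\in\mathfrak R(\sigma_{\mathrm R};2,2;r)$ has $|f(x_i)-y_i|\le\epsilon$ for all $i$.*

## 2 Analysis

The lower bound traces each zigzag back to the step that created it, and then limits how many different zigzags one turn of the block can create. The upper bounds are explicit constructions.

Put $\omega:=2^{-k-3}\le1/16$. Say that $F$ *traces* $(a,b)$ if there are an interval $J$ and an affine bijection $W:J\to[0,11]$ with $|F-N_{a,b}\circ W|\le\omega$ on $J$. The notation $[y,y']$ denotes the closed interval between $y$ and $y'$, in either order.

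### 2.1 Lower bound

The argument has two parts. First, the falling part of a zigzag is the image of one of a few intervals attached to a single factor of the composition.

**Lemma 2.1.** *To each $t$-monotone $\gamma$ one can assign a set $\mathcal K(\gamma)$ of at most $4t$ pairs of reals so that the following holds. If a composition $F=F_L\circ\cdots\circ F_1$ of continuous piecewise monotone functions traces $(a,b)$, then for some $j$ and some $(y,y')\in\mathcal K(F_j)$, the function $h:=F_L\circ\cdots\circ F_{j+1}$ satisfies*
$$h(y)\le a+3\omega,\qquad h(y')\ge b-3\omega,\qquad h([y,y'])\subseteq[a-3\omega,\,b+3\omega].\tag{1}$$

Second, the successive images of one interval occupy only a sparse set of positions. This part uses nothing about the map except continuity.

**Lemma 2.2.** *There is a universal constant $C$ with the following property. Let $g:\mathbb R\to\mathbb R$ be continuous, let $y,y',z\in\mathbb R$, and write*
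$$K_n:=g^n([y,y']),\qquad x_n:=g^n(y),\qquad x_n':=g^n(y').$$
*Suppose each cell of a set $S\subseteq\{1,\ldots,D\}^2$ is assigned a time $n\ge0$ with $x_n\le z\le x_n'$. Suppose also that any cells $(i,j)$ and $(i',j')$ of $S$, with times $n$ and $n'$, satisfy*
$$i<i'\ \Longrightarrow\ x_n<\min K_{n'},\qquad\qquad j>j'\ \Longrightarrow\ x_n'>\max K_{n'}.\tag{2}$$
*Then $|S|\le CD$.*

**Proof of Lemma 2.1.** Choose a breakpoint $p$ of $\gamma$, a direction of travel along the domain, and one of the two orientations of the range. Set $y':=\gamma(p)$, travel from $p$ until $\gamma$ begins to exceed $y'$, and let $y$ be the least value seen on the way. Discard the choice if $\gamma$ never exceeds $y'$. The resulting pairs $(y,y')$ form $\mathcal K(\gamma)$.

Let $F$ trace $(a,b)$ on $J_0$, and put $J_j:=F_j(J_{j-1})$. Then $Q_L:=[1/2,9/2]\subseteq J_L$. Working backwards, let $Q_{j-1}\subseteq J_{j-1}$ be spanned by a closest pair of $F_j$-preimages of the two endpoints of $Q_j$, so that $F_j(Q_{j-1})=Q_j$. Give $Q_L$ its usual order, and give each $Q_{j-1}$ the orientation $\prec$ in which $F_j$ sends the first endpoint to the first endpoint. The interval $Q_0$ begins on the first rise of the zigzag and ends on the last, so $W$ increases along it.

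Let $h_j:=F_L\circ\cdots\circ F_{j+1}$ on $Q_j$. A *fall* of $h_j$ is a pair $x\prec x'$ with $h_j(x)-h_j(x')>2\omega$. Falls have two properties.

(i) Every fall has both values in $[a-\omega,b+\omega]$.

(ii) A fall maximizing $h_j(x)-h_j(x')$ has $h_j(x)\ge b-\omega$ and $h_j(x')\le a+\omega$.

Indeed, let $\xi\prec\xi'$ be the earliest preimages of $x$ and $x'$ in $Q_0$. Then $N_{a,b}(W(\xi))>N_{a,b}(W(\xi'))$, which forces $W(\xi)<2b-a$ and $W(\xi')>b$. Both values of $N_{a,b}$ therefore lie in $[a,b]$, giving (i). For a maximal fall, $h_j\le h_j(x)$ up to $x'$, so $F\le h_j(x)$ up to $\xi'$. That stretch of $Q_0$ includes the point where $W=b$, whence $h_j(x)\ge b-\omega$. The symmetric argument with latest preimages gives the rest of (ii).

Since $h_0$ has a fall and the identity $h_L$ has none, there is a $j$ such that $h_{j-1}$ has a fall and $h:=h_j$ has none. Put $\gamma:=F_j$, and let $x\prec x'$ be a maximal fall of $h_{j-1}$. Necessarily $\gamma(x)\succ\gamma(x')$. Among all $p\preceq p'$ in $Q_{j-1}$ with $\gamma(p)\succeq\gamma(x)$ and $\gamma(p')\preceq\gamma(x')$, choose a pair maximizing $|\gamma(p)-\gamma(p')|$. Set $y':=\gamma(p)$ and $y:=\gamma(p')$.

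Because $h$ has no fall, (ii) gives $h(y')\ge b-3\omega$ and $h(y)\le a+3\omega$. In particular $p\prec p'$ is a fall of $h_{j-1}$, so (i) gives $h(y')\le b+\omega$ and $h(y)\ge a-\omega$. As $y\prec y'$ and $h$ has no fall, (1) follows.

It remains to check that $(y,y')\in\mathcal K(\gamma)$. By maximality, $y'$ is the greatest value of $\gamma$ from the start of $Q_{j-1}$ to $p'$. By (1), $y'$ is not an endpoint of $Q_j$. This greatest value is thus attained at neither end of that stretch, so it is attained at a breakpoint, which may be taken as $p$. Again by maximality, $y$ is the least value of $\gamma$ from $p$ to the end of $Q_{j-1}$. Finally, $\gamma$ exceeds $y'$ at the end of $Q_{j-1}$, but not before $p'$. So $(y,y')$ is the pair produced from $p$ with these orientations. ∎

Lemma 2.2 rests on two facts about a sequence of compact intervals $K_n=g^n(K_0)$ with $g$ continuous. Both exploit that intersections and inclusions among the $K_n$ persist when all indices are increased by the same amount. The first fact says that several return times combine into one.

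**Lemma 2.3.** *Let $U$ be a finite nonempty set of positive integers with greatest common divisor $p$. If $K_{n_0}$ meets $K_{n_0+u}$ for every $u\in U$, then $K_n$ meets $K_{n+p}$ for every $n\ge n_0+\max U+\min U$.*

**Proof.** If the conclusion fails at $n$, then $K_j\cap K_{j+p}=\emptyset$ for all $n_0\le j\le n$. Let $e_j\in\{\pm1\}$ record the side of $K_j$ on which $K_{j+p}$ lies. Given $u\in U$ and $n_0\le j\le n-u$, pick $w\in K_j\cap K_{j+u}$. Both $e_j$ and $e_{j+u}$ equal the sign of $g^p(w)-w$, so the word $e_{n_0}\cdots e_n$ has period $u$.

By the theorem of Fine and Wilf (1965), a word of length at least $u+v$ with periods $u$ and $v$ has period $\gcd(u,v)$. Applying this repeatedly, starting from $\min U$, shows that the word has period $p$. Then each of $K_{n_0},K_{n_0+p},\ldots,K_{n_0+u}$ lies entirely beyond its predecessor, always in the same direction. This contradicts $K_{n_0}\cap K_{n_0+u}\ne\emptyset$. ∎

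The second fact says that an interval meeting its own image has a simple future. Call two intervals *nested* if one contains the other. If they are not nested, then both endpoints of one exceed the corresponding endpoints of the other. Pairwise non-nested intervals are therefore linearly ordered from left to right.

**Lemma 2.4.** *If $K_0$ meets $K_1$, then there are $0\le n_1\le n_2\le\infty$ such that:*

1. *no two of the $K_n$ with $n<n_1$ are nested;*
2. *no two of the $K_n$ with $n_1\le n<n_2$ and indices of equal parity are nested;*
3. *either $K_n\subseteq K_{n+2}$ for all $n\ge n_2$, or $K_n\supseteq K_{n+2}$ for all $n\ge n_2$.*

**Proof.** Let $n_2$ be the first $n$ for which $K_n$ and $K_{n+2}$ are nested, or $\infty$ if there is none. This gives item 3. If $K_n$ and $K_{n+1}$ are nested, then so are $K_n$ and $K_{n+2}$. Hence $K_n,K_{n+1},K_{n+2}$ are pairwise non-nested whenever $n+1<n_2$. Let $n_1$ be the first such $n$ for which $K_{n+1}$ is not the middle one of the three, with $n_1:=n_2$ if there is none. Before time $n_1$ the intervals move in one direction, which gives item 1.

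If $n_1<n_2$, the two outer intervals of the triple at $n_1$ are consecutive in time. They therefore meet, and their union covers the middle one. This covering persists, and among three pairwise non-nested intervals only the middle one can be covered by the others. So, throughout $n_1\le n<n_2-1$, either the middle one is always $K_n$ or it is always $K_{n+2}$.

In both cases the direction from $K_n$ to $K_{n+1}$ alternates with $n$. The direction from $K_n$ to $K_{n+2}$ is always opposite to it in the first case, and always equal to it in the second. It thus depends only on the parity of $n$, which gives item 2. ∎

**Proof of Lemma 2.2.** The plan is to find a fixed finite pattern inside any large $S$, and then to show that no continuous map produces it.

*Step 1: extracting a pattern.* Two combinatorial theorems are used.

- For each permutation matrix $P$ there is a constant $C_P$ such that every $D\times D$ zero-one matrix with more than $C_PD$ ones has a submatrix with ones wherever $P$ has them (Marcus and Tardos, 2004).
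- For each $M$ there is an $R$ such that every $R\times R$ array of distinct reals has an $M\times M$ subarray which is lexicographically ordered, possibly after transposing it and reversing the order of its rows or columns (Fishburn and Graham, 1993).

Take $M:=436$ and the corresponding $R$. Let $P$ have its ones at $(\mu R+\nu,\ \nu R+\mu)$ for $0\le\mu,\nu<R$, and put $C:=C_P$. If $|S|>CD$, then $S$ contains an array of cells indexed by $(\mu,\nu)$, in which larger $\mu$ means larger $i$ and larger $\nu$ means larger $j$. Their times are distinct by (2), so there is an $M\times M$ subarray on which the times are lexicographically ordered. Conjugating by $x\mapsto-x$ exchanges the two conditions in (2), so $\nu$ may be assumed to be the dominant index.

Choosing one cell from each row and column now yields $M$ intervals, listed in order of time, whose right endpoints are strictly monotone and whose left endpoints are in *any prescribed order*. All of them contain $z$. By (2), any two of the chosen times $n,n'$ satisfy
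$$\min K_n<\min K_{n'}\quad\Longrightarrow\quad x_n<\min K_{n'}\ \text{ and }\ x_{n'}\in K_n.\tag{3}$$

Call 36 consecutive entries of the list a *batch* if their left endpoints have the relative order
$$6,5,\ldots,1,\quad12,11,\ldots,7,\quad\ldots,\quad36,35,\ldots,31.$$
Shifting time so that the list starts at $0$, prescribe it to be
$$K_0,\quad K_q,\quad\text{six batches},\quad K_\alpha,\quad\text{six batches},\quad K_\beta,$$
where
$$\min K_q<\min K_\alpha<\min K_\beta<\min K_0<\text{all left endpoints in the batches}.\tag{4}$$

*Step 2: the times grow geometrically.* First note the following.

(∗) If a batch begins at time $\tau$ and all its times are congruent modulo $p$, then $K_\tau$ does not meet $K_{\tau+p}$.

Otherwise Lemma 2.4, applied to $g^p$, would split the batch into five families, each pairwise nested or pairwise non-nested. The right endpoints are monotone in time, so the left endpoints of each family would be monotone too. But a batch has no monotone subsequence longer than 6, and $5\cdot6<36$.

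Now let a batch run from time $\tau$ to time $\tau'$. For each of its times $n$, (3) and (4) give $x_\tau,x_n\in K_0$. Hence $x_n=g^{n-\tau}(x_\tau)$ lies in $K_0\cap K_{n-\tau}$. Lemma 2.3, applied to the positive differences $n-\tau$, contradicts (∗) unless $\tau<2(\tau'-\tau)$. So every batch has $\tau'>3\tau/2$. Since $(3/2)^6>11$,
$$\alpha>11q\qquad\text{and}\qquad\beta>11\alpha.$$

*Step 3: the right endpoints cannot decrease.* Suppose they do, and let $\tau$ be the first time of the first batch. Then $K_\tau\subseteq K_0$, so $K_n\subseteq K_{n\bmod\tau}$ for all $n\ge0$. Let $U$ consist of $\tau$ and the nonzero residues modulo $\tau$ of the times in the third batch. Every $K_u$ with $u\in U$ contains $z$, and so meets $K_0$. The times of the third batch are multiples of $\gcd U$, and they exceed $2\tau$ by Step 2. Lemma 2.3 now contradicts (∗).

*Step 4: the right endpoints cannot increase.* Suppose they do. Then $K_0\subseteq K_q$, so
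$$K_n\subseteq K_{n+q}\qquad\text{for all }n\ge0.\tag{5}$$
Put $d:=\alpha-q$, $e:=\beta-\alpha$ and $p:=\gcd(q,d,e)$. Then $10q<d<e$, and $p$ divides $q$, $\alpha$ and $\beta$. By (3), both $x_\alpha$ and $x_\beta$ lie in $K_q$, so
$$x_\beta=g^e(x_\alpha)\in K_q\cap K_{q+e}.$$
Also $K_q$ meets $K_{2q}$ and $K_{q+d}=K_\alpha$. By Lemma 2.3, $K_{e+2q}$ meets $K_{e+2q+p}$.

Apply Lemma 2.4 to $g^p$ and the interval $K_{e+2q}$. By (5), intervals $2q/p$ steps apart in this sequence are nested, so each of the first two phases lasts at most $2q/p$ steps. If the third phase is decreasing, then (5) forces its inclusions to be equalities. In either case $K_n\subseteq K_{n+2p}$ for all $n\ge e+6q$. It follows that
$$K_n\subseteq K_\beta\qquad\text{whenever }0\le n\le\beta\text{ and }n\equiv\beta\pmod{2p}.\tag{6}$$
Indeed, if $n<e+6q$, steps of $2q$ bring $n$ into $[e+6q,e+8q)$, which lies below $\beta$. Steps of $2p$ then bring it to $\beta$.

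By (4), neither $K_q$ nor $K_\alpha$ is contained in $K_\beta$. So $\beta-q$ and $\beta-\alpha$ are odd multiples of $p$, and $2p$ divides $d$.

Consider $I:=K_{q+e}=K_{\beta-d}$. It lies in $K_\beta$ by (6). It does not lie in $K_q$, since applying $g^d$ would then give $K_\beta\subseteq K_\alpha$. As $\min K_\beta>\min K_q$, the interval $I$ must have a point to the right of $K_q$. It also contains $x_\beta$, which is to the left of $K_0$ by (3). Hence $K_0\subseteq I$. Applying $g^{2q}$ and using (5) and (6),
$$K_q\subseteq K_{2q}\subseteq K_{\beta-d+2q}\subseteq K_\beta,$$
contrary to (4). ∎

### 2.2 Upper bounds

For $x\in[0,1]$, the value $f_{\mathrm m}^j(x)$ is the distance from $2^jx$ to the nearest even integer. In particular $f_{\mathrm m}^j$ maps each dyadic interval of length $2^{-j}$ affinely onto $[0,1]$. This gives the required properties of $f_k$.

**Lemma 2.5.** *On $[0,1]$, the function $f_k$ takes values in $[0,9]$ and is computed by an element of $\mathfrak N(\sigma_{\mathrm R};4,4k+30)$. If $\|F-f_k\|_\infty\le\omega/2$, then $F$ traces every $(a,b)\in[1,2]\times[3,4]$.*

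**Proof.** Use $4\kappa$ layers to compute $f_{\mathrm m}^{2\kappa}(x)$, with two extra nodes per layer carrying the nonnegative numbers $x$ and $f_{\mathrm m}^\kappa(x)$. Two more layers compute the zigzag, whose values lie in $[0,9]$.

Given $(a,b)$, take a dyadic subinterval of $[0,1]$ of length $2^{-\kappa}$ containing $a-1$. Inside it, take a dyadic interval $J$ of length $2^{-2\kappa}$ containing a point where $f_{\mathrm m}^\kappa=b-3$. Then $W:=11f_{\mathrm m}^{2\kappa}$ maps $J$ affinely onto $[0,11]$. On $J$, the two subscripts in the definition of $f_k$ stay within $2^{-\kappa}$ of $a$ and $b$. Hence $|f_k-N_{a,b}\circ W|\le8\cdot2^{-\kappa}=\omega/2$ there. ∎

The proof of Theorem 1.3 shows that scalar blocks are universal once they may vary from step to step. The second coordinate only schedules them.

**Proof of Theorem 1.3.** Let $\mathcal C$ be the set of continuous maps of $[0,1]$ into itself that fix $0$ and $1$. Let $Z\in\mathcal C$ interpolate linearly the values $0,\frac23,\frac13,1$ at $0,\frac13,\frac23,1$. Consider the piecewise affine $f\in\mathcal C$ with no flat pieces whose interior local extrema have distinct values in $(0,1)$. These are dense in $\mathcal C$, and each is a composition of increasing homeomorphisms and copies of $Z$, by the following induction.

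If $f$ is not monotone, take a maximal monotone piece $[u,v]$ of least height. It is neither the first nor the last piece, and its neighbors are strictly taller. So there are $u'<u$ and $v'>v$ interior to those neighbors with $f(u')=f(v)$ and $f(v')=f(u)$. Let $\tilde f$ agree with $f$ outside $(u',v')$ and be affine on $[u',v']$. It has two fewer monotone pieces. Moreover $f=\tilde f\circ Z'$, where $Z'$ rises from $0$ to $v'$, falls to $u'$, and rises to $1$. Such a $Z'$ equals $Z$ up to increasing homeomorphisms on both sides.

Thompson's group is generated by two piecewise affine increasing homeomorphisms of $[0,1]$, and it acts transitively on increasing tuples of dyadic rationals in $(0,1)$ of each length (Cannon, Floyd and Parry, 1996). It is therefore dense among the increasing homeomorphisms. Let $\gamma_0,\ldots,\gamma_4$ be the two generators, their inverses, and $Z$. Composition is continuous in the uniform norm, so compositions of these five maps are dense in $\mathcal C$.

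The map
$$G(x,\theta):=\Big(\sum_{i=0}^4\sigma_{\mathrm R}\big(\gamma_i(x)-\operatorname{dist}(10\theta,[2i,2i+1])\big),\ \ \operatorname{dist}(10\theta,\{0,2,4,6,8\})\Big)$$
is a ReLU network, where each $\gamma_i$ is extended by constants outside $[0,1]$. It sends $(x,\theta)$ to $(\gamma_i(x),10\theta-2i)$ whenever $x\in[0,1]$ and $10\theta\in[2i,2i+1]$. Starting from $\theta=\sum_{j=1}^r2i_j10^{-j}$, the first coordinate of $G^r$ is thus $\gamma_{i_r}\circ\cdots\circ\gamma_{i_1}(x)$. Finally, every continuous function on $[0,1]$ is, up to affine changes of input and output, the restriction of an element of $\mathcal C$ to $[\frac13,\frac23]$. ∎

For Theorem 1.4, the mirror map is clipped at a height $h$ just below $1$. The data points are made to reach the flat top at different times. They then follow the orbit of $h$ with different delays, and that orbit spells out the targets.

**Proof of Theorem 1.4.** Let $N$ be the least power of two with $N\ge100n/\epsilon$. Put $M:=N^4=2^L$, $\rho:=N^{-2}$ and $\eta:=\rho/M$. Write $\langle w\rangle$ for the distance from $w$ to the nearest integer. Since $\langle2w\rangle\le2\langle w\rangle$, every $z\in[0,1]$ satisfies
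$$\langle2^{j'}z\rangle\ge\rho\quad\Longrightarrow\quad f_{\mathrm m}^j(z)\le1-\eta\ \text{ for }\max\{0,j'-L\}\le j\le j'.\tag{7}$$
Let $s_0\ge0$ be the least integer with $M^{s_0}\ge1/\delta$. Put $s_i:=s_0+2i$ and $\tau_i:=Ls_i$. The hypothesis on $r$ gives $r\ge\tau_n+2L$.

*The scale.* Choose $\lambda\in[1/2,1]$ such that $\langle\theta\lambda\rangle\ge2\rho$ for each of the following numbers $\theta$:

- $\theta=2^jx_i$, where $0\le j<L$ and $2^jx_i\ge1/2$;
- $\theta=M^s|x_i-x_{i'}|$, where $i<i'$ and $s\in\{s_i,s_i+1\}$.

Each $\theta$ is at least $1/2$, so a uniformly random $\lambda$ violates each condition with probability at most $4\rho(1+2/\theta)\le20\rho$. There are at most $nL+n^2\le N^2/50$ conditions, so a suitable $\lambda$ exists.

*The shift.* Put $A(x):=\lambda x+\mu$ and $z_i:=A(x_i)$. The number $\mu$ is found by shrinking the interval $[0,\eta]$ in stages, with the current interval having length $\rho M^{1-s}$ before stage $s$.

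- At stages $s=2,\ldots,s_0+1$, the points $-M^s\lambda x_i$ leave a gap of length at least $1/n\ge3\rho$ modulo 1. Pass to a subinterval of length $\rho M^{-s}$ on which $\langle M^sz_i\rangle\ge\rho$ for all $i$.
- At stages $s=s_i$ for $i=1,\ldots,n$, pass to a subinterval of length $\eta M^{-s}$ on which $M^sz_i$ is within $\eta/2$ of an odd integer. The choice of $\lambda$ then gives $\langle M^sz_{i'}\rangle\ge\rho$ and $\langle M^{s+1}z_{i'}\rangle\ge\rho$ for all $i'>i$.

Any $\mu$ in the last interval satisfies
$$f_{\mathrm m}^{\tau_i}(z_i)\ge1-\eta/2\qquad\text{and}\qquad f_{\mathrm m}^j(z_i)\le1-\eta\quad\text{for }0\le j<\tau_i.\tag{8}$$
For $j<L$, this holds because either $\langle2^jz_i\rangle\ge\rho$ or $2^jz_i\le1/2+\rho$; the choice of $\lambda$ also ensures $z_i\le1$. For $j\ge L$, it follows from (7), since $\langle M^sz_i\rangle\ge\rho$ for $2\le s<s_i$ and $\langle2^{\tau_i-1}z_i\rangle\ge1/4$.

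*The height.* Let $I\subseteq[0,1]$ be an interval of length at least $\rho/2$, let $w\in[2\rho,1]$, and let $j\ge L$. Then some $u\in I$ has $f_{\mathrm m}^j(u)=w$, with all earlier iterates at most $1-\eta$. For $j=L$, choose $u$ with $2^{L-1}u\in w/2+\mathbb Z$ and use (7). For larger $j$, apply the case $j-1$ to $1-w/2$.

Let $Y_i$ be the image under $A$ of an interval of length $\epsilon/2$ inside $[\epsilon/2,1-\epsilon/2]\cap[y_i-\epsilon,y_i+\epsilon]$. It lies in $[2\rho,1-\eta]$ and has length at least $\rho$. Pick $w_1\in Y_1$. By the previous paragraph, pick successively $w_{i+1}\in Y_{i+1}$ reaching $w_i$ in $2L$ steps, and then $u\in[\rho/2,\rho]$ reaching $w_n$ in $r-\tau_n-L$ steps.

Set $h:=1-u/M\in[1-\eta,1-\eta/2]$. Then $f_{\mathrm m}^j(h)=2^ju/M$ for $1\le j\le L$. Consequently
$$f_{\mathrm m}^{r-\tau_i}(h)=w_i\qquad\text{and}\qquad f_{\mathrm m}^j(h)\le1-\eta\quad\text{for }1\le j\le r-\tau_1.\tag{9}$$

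The clipped map $T:=\min\{f_{\mathrm m},h\}$ sends $[\mu,h]$ into itself, and each $z_i$ lies in $[\mu,h]$. By (8), $T^{\tau_i}(z_i)=h$, and then $T^r(z_i)=w_i$ by (9). The three-node network
$$g(x):=\sigma_{\mathrm R}\Big(\lambda^{-1}\big[h-\mu-\sigma_{\mathrm R}(h-2A(x))-\sigma_{\mathrm R}(h-2+2A(x))\big]\Big)$$
satisfies $A(g(x))=T(A(x))$ whenever $A(x)\in[\mu,h]$. Hence $g^r(x_i)=A^{-1}(w_i)$, which is within $\epsilon$ of $y_i$. ∎

### 2.3 Proof of Theorems 1.1 and 1.2

For Theorem 1.2, suppose $F:=\phi\circ g^r\circ\psi$ has $\|F-f_k\|_\infty\le\omega/2$, and put $D:=2^k$. By Lemma 2.5, $F$ traces $(1+i/D,\,3+j/D)$ for every cell $(i,j)\in\{1,\ldots,D\}^2$. Lemma 2.1 assigns to each cell a factor of $F$ and a pair $(y,y')$.

The grid spacing exceeds $6\omega$, so by (1) a given pair and a given $h$ serve at most one cell. The factors $\psi$ and $\phi$ therefore account for at most $4t+4s$ cells.

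Every other cell has a pair $(y,y')\in\mathcal K(g)$ and a time $n$ with $h=\phi\circ g^n$. In the notation of Lemma 2.2, (1) gives $\phi(x_n)<5/2<\phi(x_n')$. The set $\phi^{-1}(5/2)$ has at most $s$ components. Fix a point in each; one of these points, $z$, lies between $x_n$ and $x_n'$. Sort the cells into at most $8st$ classes according to the pair $(y,y')$, the point $z$, and the side of $z$ containing $x_n$.

Fix a class, and reflect the state if necessary so that $x_n<z<x_n'$. If two of its cells have $i<i'$ and times $n$ and $n'$, then (1) shows $\phi(x_n)\notin\phi(K_{n'})$. Since $x_n<z\in K_{n'}$, this means $x_n<\min K_{n'}$. The second half of (2) follows in the same way. By Lemma 2.2, the class has at most $CD$ cells. Altogether,
$$D^2\le4s+4t+8CstD\le(8C+8)\,stD.$$
This contradicts $st\le2^{k-c}$ once $2^c>8C+8$.

For Theorem 1.1, take $f:=f_k/9$, which has the stated size by Lemma 2.5. A block in $\mathfrak N(\sigma_{\mathrm R};m,l)$ is continuous and has at most $(2m)^l\le2^{k-c}$ affine pieces (Telgarsky, 2015, Lemma 2.1). Theorem 1.2 with $s=1$ then bounds the error below by $2^{-k-4}/9\ge2^{-k-8}$. ∎

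## 3 Related work

The recurrent model and the mirror map come from Telgarsky (2015). Chatziafratis et al. (2020) and Sanford and Chatziafratis (2022) used interval dynamics to extend his separation to many other iterated maps. There the iterates are the hard functions, whereas here they are the approximators.

With a larger state, fixed size is known to suffice. Zhang, Lu and Zhao (2023) proved uniform universality for iterates of a fixed-size ReLU block, with state dimension 26 in the univariate case. Liang and Chen (2026) found the sharp rates for several looped blocks; their lower bounds count labelings, and so decay to zero as the number of iterations grows. Abadie, Hutter and Bölcskei (2026) constructed a single recurrence converging to any given continuous function.

The closest lower bound is due to Huang, Pang and Ye (2026). They show that one iterated ReLU layer of width seven can converge to any continuous function on an interval, while one of width two cannot converge to $x^2$. That obstruction concerns a single layer with fixed weights and convergence of the whole sequence. When the weights and the stopping time may depend on the tolerance, their width lower bound is the one inherited from feedforward networks. Theorem 1.2 permits this dependence and covers blocks of every size. It also genuinely requires tied weights, as the proof of Theorem 1.3 shows.

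In dynamics, Simon (1991) proved that second iterates are nowhere dense among self-maps of $[0,1]$, and Blokh (1992) proved the same for all higher iterates together. These results depend on the orbit being confined to the interval where it is observed. With spare room on the line, every continuous function on $[0,1]$ is the restriction of an $r$-th iterate. Fedorenko (2009) described when the images of an interval are asymptotically periodic. Lemma 2.2 instead constrains the whole trajectory, including its transient, uniformly over all maps.

The upper bounds borrow several devices. Removing the shortest monotone piece is the crimping step of Arkin et al. (2004), and Cai (2024) studied approximation by words in finitely many maps. Storing a program in the digits of a weight is classical (Koiran and Sontag, 1998). Clipped mirror maps are the stunted sawtooth maps of Milnor and Tresser (2000), and the nested intervals follow a standard argument for lacunary sequences (see Katznelson, 2001). A recurrence of fixed size has VC dimension $O(r)$ (Goldberg and Jerrum, 1995), so for binary labels and $\delta\ge2^{-n}$, Theorem 1.4 is optimal up to a factor $O(\log n)$. Untied networks, by comparison, memorize well separated points with about $\sqrt n$ parameters (Vardi, Yehudai and Shamir, 2022).

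The lower bound has some weaknesses. The constant $c$ comes from Ramsey-type theorems and is very large. The proof uses continuity and the uniform norm, so it says nothing about decision stumps or average error. Lastly, the guaranteed error shrinks with $k$, and it remains open whether a fixed error, like Telgarsky's $1/6$, can be forced against blocks of every size.
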